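\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Short Proof of Achievability for Streaming Erasure Codes over Multi-hop Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source streams messages to a destination through a chain of relays. Link $j$ erases at most $N_j$ packets, and each message is due $T$ slots after it is created. Domanovitz, Khisti, Tan, Zhu and Apostolopoulos showed that, when $k=T+1-\sum_jN_j\ge1$, the rate $C^+=k/(k+\max_jN_j)$ is achievable up to the cost of a header. We give a short proof of this theorem, valid over every finite field. Each message is a polynomial, and each node, on a fixed schedule, sends a point of its graph that it holds and has not sent before. Counting the points that arrive proves the scheme correct. The same authors stated $C^+$ as an upper bound for all codes, which is known to fail already for one relay. We give a counting proof of that bound when the first lossy link has the largest $N_j$, and also for state-independent relays. When $k\ge1$ and the first lossy link does not have the largest $N_j$, we show that some code exceeds $C^+$.
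\end{abstract}

\section{Introduction}

In a video call or an online game, data that arrives late is as good as lost. There is often no time to ask for a retransmission, so lost packets must be repaired by a code that meets a separate deadline for every message. Such codes are called streaming codes.

Martinian and Sundberg \cite{MS} studied streaming codes for one link with bursts of erasures. Badr et al.\ \cite{BKTA} allowed isolated erasures as well. Leong and Ho \cite{LH} showed that, on one link with a bounded number of erasures per window, it is asymptotically optimal to encode each message on its own and spread it over several packets.

Fong et al.\ \cite{F} added a relay, which forwards parts of a message before it can decode the whole. Domanovitz et al.\ \cite{D} treated any number of relays. Their relays reorder the symbols of diagonally interleaved maximum distance separable (MDS) codewords according to the erasures they see, and record the order in a header. They also stated an upper bound that this scheme approaches. Facenda et al.\ \cite{A} later exceeded that bound for one relay whose outgoing link is worse than its incoming link, and Kaleem et al.\ \cite{K} simplified their construction. As we recall it, the journal version \cite{DJ} of \cite{D} claims optimality only when the first link is a worst link. We have not checked its text, and our comparisons and theorem numbers refer to \cite{D}.

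This paper gives a short proof of the achievability theorem of \cite{D}. We keep three ideas from that work: the waiting time of each relay, forwarding before decoding, and labelling a symbol by its position in an MDS code. The simplification is to encode each message separately, as in \cite{LH}, and to treat its Reed--Solomon codeword \cite{RS} as an unordered set of points. The source and all relays then obey one rule, and the only algebra needed is that $k$ points determine a polynomial of degree less than $k$. We also give a short proof of the upper bound for exactly those parameters for which it is true.

The remainder of this section gives the model, the results and an example. Section~\ref{sec:conv} proves the upper bound. Section~\ref{sec:ach} proves the achievability theorem and can be read independently. Sections~\ref{sec:random} and~\ref{sec:sw} treat random erasures and sliding windows. The Appendix constructs codes that exceed the bound for the remaining parameters.

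\subsection{Network Model}

The nodes are a source $r_0$, relays $r_1,\dots,r_L$ and a destination $r_{L+1}$. For $1\le j\le L+1$, link $j$ leads from $r_{j-1}$ to $r_j$. Fix a finite field $\F$ with $q$ elements. In each slot $i\ge0$ the source observes a message $\mathbf s_i\in\F^K$, and one packet in $\F^{n_j}$ is sent on each link $j$. Node $r_j$ observes either that packet or an erasure symbol. Links have no delay, so a node may use its observation in slot $i$ to form its packet in slot $i$.

An erasure pattern is \emph{admissible} if each link $j$ erases at most $N_j$ packets in total. Requiring exactly $N_j$ erasures makes no difference, since erasures can be added after any given deadline.

\subsection{Definitions and Known Results}

\begin{definition}
A \emph{streaming code} specifies each packet as a function of its sender's observations so far. It also specifies an estimate of each $\mathbf s_i$ as a function of the destination's observations in slots $0,\dots,i+T$. The code is \emph{achievable} if all estimates are correct for all messages and all admissible patterns. Its \emph{rate} is $K/\max_jn_j$.
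\end{definition}

\begin{definition}
Link $j$ is \emph{state-independent} for a code if the packets sent on it depend only on the messages, and not on which admissible pattern occurs on links $1,\dots,j-1$.
\end{definition}

Put $D_0=0$ and
\[
D_j=N_1+\dots+N_j,\qquad N_{\max}=\max_jN_j,\qquad k=T+1-D_{L+1},\qquad n_{\max}=k+N_{\max}.
\]
For $k\ge1$ define
\[
C^+=\frac{k}{n_{\max}}=\frac{T-\sum_lN_l+1}{T-\min_j\sum_{l\ne j}N_l+1}.
\]
Let $f$ be the first link with $N_f>0$, and put $f=1$ if there is none. No erasures occur before link $f$, so it is state-independent for every code. We write $\log$ for $\log_2$.

For $L=0$, the largest rate is $C^+$ \cite{BKTA,LH}. For $L=1$, it is attained with a state-independent relay \cite{F}. We do not use these results below.

\subsection{Main Results}

We begin with the upper bound.

\begin{theorem}\label{thm:conv}
Consider an achievable code. If $k\le0$, its rate is $0$. If $k\ge1$, then
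\[
\frac{K}{n_j}\le\frac{k}{k+N_j}\qquad\text{for every state-independent link $j$.}
\]
In particular, for $k\ge1$ the rate is at most $C^+$ if $N_f=N_{\max}$, or if all links are state-independent.
\end{theorem}

The main theorem is the following.

\begin{theorem}\label{thm:ach}
Let $k\ge1$, let $h=\lceil\log_qn_{\max}\rceil$, and let $m\ge1$ be an integer with $q^m\ge n_{\max}$. There is an achievable code with
\[
K=mk,\qquad n_j=(m+h)(k+N_j),
\]
and hence with rate $\frac{m}{m+h}\,C^+$. In particular, for every finite field there is an achievable code of rate
\begin{equation}\label{eq:rate}
R\ \ge\ \frac{k}{n_{\max}+\dfrac{n_{\max}\lceil\log n_{\max}\rceil}{\log q}}\,.
\end{equation}
\end{theorem}

Inequality \eqref{eq:rate} is \cite[Theorem~3]{D}, where $q\ge n_{\max}$ is assumed. Letting $m$ grow shows that rates arbitrarily close to $C^+$ are achievable over any fixed field. Spreading a header over longer packets in this way is also done in \cite{A}.

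The upper bound \cite[Theorem~2]{D} is stated for all codes and all parameters, and in that generality it is false. The next result extends the counterexamples of \cite{A,K} to any number of relays.

\begin{theorem}\label{thm:beat}
If $k\ge1$ and $N_f<N_{\max}$, then over every finite field there is an achievable code of rate greater than $C^+$.
\end{theorem}

Thus, for $k\ge1$, the supremum of the achievable rates equals $C^+$ if and only if $N_f=N_{\max}$.

\subsection{Motivating Example}

Take $L=2$, $N_1=N_2=N_3=1$ and $T=4$, so that $k=2$ and $C^+=2/3$. Regard $\mathbf s_0$ as a line, and fix three abscissas, which give points $P_0,P_1,P_2$ on it. Each sender transmits the three points in consecutive slots, starting one slot after its predecessor. Table~\ref{tab:ex} shows one run.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
Slot & 0 & 1 & 2 & 3 & 4\\\hline
Link 1 & $[P_0]$ & $P_1$ & $P_2$ & & \\\hline
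Link 2 & & $P_1$ & $[P_0]$ & $P_2$ & \\\hline
Link 3 & & & $[P_1]$ & $P_0$ & $P_2$\\\hline
\end{tabular}
\caption{The points sent for one message. Brackets mark erasures.}
\label{tab:ex}
\end{table}

At its first turn a relay has received at least one point, and it sends such a point. At its second turn it has received two, so it knows the line and can send the remaining points. The destination has two points by slot $4$. Every later message follows the same schedule, shifted in time, so a packet carries three points while a message consists of two coefficients.

\section{Proof of the Upper Bound}\label{sec:conv}

We use the consecutive bursts and the periodic pattern of \cite{F,D}, in a pigeonhole argument that treats all links at once. We compare two runs of a code, with different messages and the same erasures. Say that a node is \emph{confused before $t$} if its observations in the two runs agree in all slots before $t$. Its packets in those slots then agree too.

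\begin{lemma}\label{lem:delay}
Fix the erasures on links $1,\dots,a$, and suppose that $r_a$ is confused before $t$. For any $b\ge a$, there are admissible erasures on links $a+1,\dots,b$ that leave $r_b$ confused before $t+D_b-D_a$.
\end{lemma}

\begin{proof}
Erase the $N_{a+1}$ slots starting at $t$ on link $a+1$. Then $r_{a+1}$ is confused before $t+N_{a+1}$. Repeat along the chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $k\le0$. If $K>0$, take two runs with different $\mathbf s_0$. Lemma~\ref{lem:delay} with $a=t=0$ leaves the destination confused before $D_{L+1}\ge T+1$, so it errs in one run. Hence $K=0$.

Now let $k\ge1$ and let link $j$ be state-independent. Put $P=k+N_j$, fix $M\ge1$, and let
\[
S=\{t:\ D_{j-1}\le t<D_{j-1}+(M+1)P,\quad (t\bmod P)<k\}.
\]
We claim that a message sequence which is zero from slot $MP$ on is determined by the packets sent on link $j$ in the slots of $S$.

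Suppose that two such sequences give the same packets there and first differ in slot $i<MP$. By Lemma~\ref{lem:delay}, choose erasures on links $1,\dots,j-1$ that leave $r_{j-1}$ confused before $t=i+D_{j-1}$. Of the $P$ slots starting at $t$, exactly $N_j$ lie outside $S$. Erase those on link $j$. In the other $k$ slots the two runs send equal packets, because by state independence our choice of upstream erasures has not changed them. So $r_j$ is confused before $t+P$. Lemma~\ref{lem:delay} now leaves the destination confused before
\[
t+P+D_{L+1}-D_j=i+T+1.
\]
It therefore gets $\mathbf s_i$ wrong in one run, a contradiction.

There are $q^{KMP}$ such sequences and $|S|=(M+1)k$, so $KMP\le n_j(M+1)k$. Let $M\to\infty$. The last assertion follows by taking a state-independent link with $N_j=N_{\max}$.
\end{proof}

\begin{remark}
The argument in \cite{D} combines identities obtained under different upstream erasure patterns as though they concerned the same packets. State independence justifies that step. Theorem~\ref{thm:beat} shows that it cannot be justified in general.
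\end{remark}

\section{Forwarding Points of a Polynomial}\label{sec:ach}

We first deliver a single message. Let $\kappa\ge1$, and let $A$ be a fixed ordered set of $\kappa+N_{\max}$ elements of a field. Suppose that in slot $i$ the source knows a polynomial $p$ of degree less than $\kappa$ over that field. A \emph{point} is a pair $(a,p(a))$ with $a\in A$. A node \emph{holds} a point if it has received that point or knows $p$. The source and the relays follow one rule.

\begin{quote}
\textbf{Rule.} Node $r_{j-1}$ has $\kappa+N_j$ turns, in consecutive slots starting at $i+D_{j-1}$. At each turn it sends a point that it holds and has not sent before, say the first in the order of $A$.
\end{quote}

\begin{lemma}\label{lem:points}
If each link $j$ erases at most $N_j$ of its sender's turns, then every sender can follow the rule, and $r_j$ knows $p$ by slot $i+D_j+\kappa-1$.
\end{lemma}

\begin{proof}
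The source holds all points, so it can follow the rule. Suppose that $r_{j-1}$ follows it, and let $1\le t\le\kappa$. By slot $i+D_j+t-1$ it has sent $N_j+t$ distinct points, so $r_j$ has received at least $t$. Taking $t=\kappa$ shows that $r_j$ can interpolate $p$ by the stated slot. If $r_j$ is a relay, slot $i+D_j+t-1$ is its $t$th turn. It therefore has an unsent point at each of its first $\kappa$ turns. From then on it holds all $\kappa+N_{\max}$ points, which is enough for the remaining turns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Read $\mathbf s_i\in\F^{mk}$ as the coefficients of a polynomial of degree less than $k$ over $\F_{q^m}$. Apply the rule to every message separately, with $\kappa=k$. By Lemma~\ref{lem:points}, the destination knows $\mathbf s_i$ by slot $i+D_{L+1}+k-1=i+T$.

In any slot, $k+N_j$ consecutive messages have a turn on link $j$. The packet lists their points in order of message index, with zeros for negative indices or if a node has no point to send. The position of a point thus identifies its message. A point takes $h$ symbols to name $a\in A$ and $m$ symbols for $p(a)$, so $n_j=(m+h)(k+N_j)$. The rate is $k/(n_{\max}+n_{\max}h/m)$. Since $h\le\lceil\log n_{\max}\rceil$, taking $m\ge\log q$ gives \eqref{eq:rate}.
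\end{proof}

\begin{remark}
If $q\ge n_{\max}$, we may take $m=1$ and write each $a$ in binary. A message then has $k$ symbols, and a packet has at most $n_{\max}$ symbols and $n_{\max}\lceil\log n_{\max}\rceil$ header bits. These are exactly the parameters of \cite{D}.
\end{remark}

\begin{remark}
In \cite{D}, a codeword contains symbols of $k$ successive messages. The proof there builds an erasure-dependent generator matrix for each relay and each diagonal, shows that these are permuted puncturings of one MDS matrix, and converts block delays into message delays. None of these steps arises here. The source knows a whole codeword from the start, and only the number of distinct points that a node holds matters.
\end{remark}

\section{Loss Probability under Random Erasures}\label{sec:random}

Let $k\ge1$, and run the code of Theorem~\ref{thm:ach} when link $j$ erases packets independently with probability $\alpha_j$. Each message has its own positions in the packets, so a failure for one message does not affect another. By Lemma~\ref{lem:points}, $\mathbf s_i$ can be lost only if some link $j$ erases $N_j+1$ of the $k+N_j$ slots assigned to it. The union bound gives
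\[
\Pr\{\hat{\mathbf s}_i\ne\mathbf s_i\}\le\sum_{j=1}^{L+1}\binom{k+N_j}{N_j+1}\alpha_j^{N_j+1}.
\]

\section{Extension to the Sliding Window Model}\label{sec:sw}

Suppose instead that link $j$ may erase up to $N_j$ packets in every $T+1$ consecutive slots. This enlarges the set of admissible patterns, so Theorem~\ref{thm:conv} still holds. The proof of Theorem~\ref{thm:ach} counts erasures only in windows of length $k+N_j$. The Appendix also uses windows of lengths $N_1+1$ and $k+N_1+N_j$ with $j\ge2$. All these lengths are at most $T+1$, so Theorems~\ref{thm:ach} and~\ref{thm:beat} hold as well.

\section{Concluding Remarks}

The achievability theorem of \cite{D} follows from one observation: once $N_j+t$ distinct points have been sent on link $j$, at least $t$ have arrived. For $k\ge1$, the limiting rate $C^+$ is optimal exactly when the first lossy link is a worst link. We have not determined the capacity in the other case.

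\appendix[Proof of Theorem~\ref{thm:beat}]

Call $n_j/K$ the \emph{load} of link $j$. We must make every load smaller than $1/C^+$, which exceeds $1$. Links before $f$ can carry the messages uncoded, at load $1$. We may therefore assume that $f=1$, so that $0<N_1<N_{\max}$.

As $m\to\infty$, the code of Theorem~\ref{thm:ach} has loads tending to $a_j=(k+N_j)/k$. We build a second code, in which messages that reach $r_1$ at once are spread over more slots. This idea is from \cite{A}, and the two-case version used here appears for one relay in \cite{K}.

Put $k'=k+N_1$ and $K=mkk'$, with $m$ large. In slot $i$ the source sends $\mathbf s_i,\dots,\mathbf s_{i-N_1}$, at load $b_1=N_1+1$. Call $\mathbf s_i$ \emph{late} if link~1 erases slot $i$, and \emph{prompt} otherwise. Relay $r_1$ knows a prompt message in slot $i$ and a late one by slot $i+N_1$. It acts as the source in Lemma~\ref{lem:points} for the remaining links:
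\begin{itemize}
\item a prompt message starts in slot $i$, with $\kappa=k'$, over the field with $q^{K/k'}$ elements;
\item a late message starts in slot $i+N_1$, with $\kappa=k$, over the field with $q^{K/k}$ elements.
\end{itemize}
In both cases the destination decodes by slot $i+k'-1+D_{L+1}-N_1=i+T$.

On link $j\ge2$, all turns of $\mathbf s_i$ lie among the $k'+N_j$ slots starting at $i+D_{j-1}-N_1$. So a packet carries at most one point for each of $k'+N_j$ consecutive messages, of which at most $N_1$ are late. For each of these messages, a header records whether a point is present and, if so, the message's type and the index of $a$ in $A$. Its length does not depend on $m$. A relay learns the type from the first point it receives, which by Lemma~\ref{lem:points} is in time for its first turn.

A value $p(a)$ takes $K/k$ symbols for a late message and $K/k'<K/k$ for a prompt one. The values in a packet thus take at most $N_1K/k+(k+N_j)K/k'$ symbols. Padding with zeros to this length, we obtain loads tending to
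\[
b_j=\frac{N_1}{k}+\frac{k+N_j}{k+N_1}=a_j-\frac{N_1(N_j-N_1)}{k(k+N_1)}\qquad(j\ge2).
\]

Finally, send a rational fraction $\varepsilon$ of every message by the second code and the rest by the first, concatenating the packets. As $K$ grows through suitable multiples, the loads tend to $(1-\varepsilon)a_j+\varepsilon b_j$. If $N_j=N_{\max}$, then $j\ge2$ and $b_j<a_j=1/C^+$. For every other link, $a_j<1/C^+$. Hence all loads are below $1/C^+$ when $\varepsilon>0$ is small and $K$ is large. \hfill$\square$

\medskip
For example, take $L=1$, $(N_1,N_2)=(1,2)$ and $T=3$. Then $C^+=1/3$, while the second code alone has $(b_1,b_2)=(2,5/2)$ and rate tending to $2/5$.

\end{document}
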